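# Optimal linear sketches for quadratic entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear measurements of a distribution $p$ on $n$ points are needed to estimate its quadratic entropy $Q=p^Tdp$ to relative error $\varepsilon$, for distances $d$ of negative type. At constant confidence, Huntsman's estimators use $O(\varepsilon^{-2})$ features for Euclidean distance and $O(\varepsilon^{-2}/Q)$ for spherical geodesic distance. We show that the worst-case optimum is $\Theta(\min\{n,\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log(2+\varepsilon n)}\})$, both for these two distances and for negative type in general. Our estimator is unbiased and learns a control variate from the sketch itself. For Euclidean and geodesic distances the sketch can be built without forming $d$, in the latter case through a new one-dimensional representation of angles.

## 1 Introduction

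We estimate the quadratic entropy
$$Q=Q(p):=p^Tdp$$
with error that decays like the reciprocal of the number of features, instead of its square root. The distance matrix $d$ is fixed and of negative type, and one feature matrix serves every distribution $p$ on its $n\ge2$ points.

At constant failure probability, and up to constant factors, our bounds compare with those of Huntsman [13] as follows. Here $m$ is the ambient dimension.

| | features per point | time per distribution |
|---|---|---|
| [13, Theorem 3.3], Euclidean | $\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| [13, Theorem 3.12], geodesic | $\varepsilon^{-2}/Q$ | $n\varepsilon^{-2}/Q$ |
| Theorems 3.2 and 4.3, both | $\varepsilon^{-1}\sqrt{\log n}$ | $n\varepsilon^{-1}\sqrt{\log n}+m\varepsilon^{-2}\log n$ |

The feature count is optimal among linear sketches for $n^{-0.99}\le\varepsilon\le(\log n)^{-1/2}$. Corollary 5.3 covers the remaining accuracies and also polynomially small failure probabilities.

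### 1.1 Context

A *linear sketch of size $M$* consists of a random matrix $S\in\mathbb R^{M\times n}$ and a measurable decoder that computes an estimate $\hat Q$ from $Sp$. Both may depend on $d$ and on shared randomness, but have no other access to $p$. The sketch is *$(\varepsilon,\delta)$-accurate* if
$$\mathbb P(|\hat Q-Q|>\varepsilon Q)\le\delta\quad\text{for every distribution }p.$$

The sign sketch of [13] is linear. Linearity allows distributions to be mixed and updated without being stored. For a Markov chain $P$, the sketches of all rows of $P^t$ come from $t$ sparse multiplications applied to $S^T$.

### 1.2 Related work

Barhum, Goldreich and Shraibman [2] estimate average Euclidean distance from $O(\varepsilon^{-2})$ projections. Huntsman [13] gives explicit bounds for arbitrary $p$, treats the sphere, and uses control variates of a fixed form. Applying standard second-moment sketching [1] to a Hilbert embedding of $d$ also gives size $O(\varepsilon^{-2})$.

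Chechik, Cohen and Kaplan [6] estimate average distance in any metric from $O(n+\varepsilon^{-2})$ distance evaluations. Their method needs the data explicitly, and can then be faster than ours. We borrow their idea of weighting points by distance from a central point.

Rates of order $1/\varepsilon$ are known for several *additive* problems. Count-Min [8] handles the discrete metric. Bulanek et al. [4] handle linear queries through matrix factorizations. Gopalan et al. [11] handle bounded functions using two-way communication.

The closest antecedent of our decoder is Heinrich's method for approximating $\ell_1^n$ in $\ell_\infty^n$ [12] (see also [17]), which follows nonlinear recovery with a linear Monte Carlo correction. Our recovery step is a clipped form of exponentiated gradient [16], followed by Maurey's sampling argument. The added difficulty here is relative error: $Q$ can be arbitrarily small compared with the diameter, and $S$ must be drawn before the location and scale of $p$ are known.

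Proposition 3.3 adapts a width bound of Carl and Pajor [5] using the small-ball argument of [18]. The calculation in Proposition 4.1 resembles those for arc-cosine kernels [7]. Our lower bound uses the geometric layering of Do Ba et al. [9] and exploits small failure probability in the manner of Jayram and Woodruff [15]. Lemma 5.1 is a case of the projection entropy bound of Feng and Hu [10], which we prove directly.

### 1.3 Paper organization

§2 introduces the random fields that supply our measurements. §3 gives the estimator and its bounds, §4 implements it for Euclidean and geodesic distances, and §5 gives matching hard examples. Proofs are in Appendix A.

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and costs count real arithmetic operations. We have not optimized constants or run experiments.

## 2 Negative type distances and random fields

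By Schoenberg's theorem [19], $d$ has negative type exactly when $d_{jk}=\|\psi^{(j)}-\psi^{(k)}\|^2$ for some vectors $\psi^{(j)}$. In particular,
$$d_{jk}\le2d_{ja}+2d_{ka}\quad\text{for all }j,k,a.\tag{1}$$

**Definition 2.1.** A *field* for $d$ is a random vector $f\in\mathbb R^n$ that is centered Gaussian conditionally on some $\sigma$-algebra $\mathcal G$ and satisfies
$$\mathbb E(f_j-f_k)^2=d_{jk},\qquad\mathbb E[(f_j-f_k)^2\mid\mathcal G]\le11\,d_{jk}.$$

Every $d$ of negative type has the *Gaussian field* $f_j=u^T\psi^{(j)}$, with $u$ standard Gaussian and $\mathcal G$ trivial. The extra generality is used in §4.

For any real vector $q$ with $1^Tq=1$, put
$$V_f(q):=\sum_{j,k}q_jq_k(f_j-f_k)^2=2\sum_jq_jf_j^2-2\Big(\sum_jq_jf_j\Big)^2.\tag{2}$$
This has mean $q^Tdq$ and depends on $q$ through just two linear measurements.

We use two standard inequalities.

**(B)** *Bernstein* [3, Theorem 2.10 and Corollary 2.11]. Suppose $\mathbb E|X|^k\le\frac{k!}2vb^{k-2}$ for all integers $k\ge2$, and let $\bar X$ be the mean of $N$ independent copies of $X$. Then
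$$\mathbb P\Big(|\bar X-\mathbb EX|>\sqrt{2v\tau/N}+b\tau/N\Big)\le2e^{-\tau},\qquad\mathbb P(|\bar X-\mathbb EX|\ge t)\le2e^{-Nt^2/(2v+2bt)}.$$

**(H)** *Hypercontractivity* [14, Chapter 5]. A polynomial $Y$ of degree at most two in jointly Gaussian variables satisfies $\|Y\|_{L^k}\le(k-1)\|Y\|_{L^2}$ for $k\ge2$.

**Lemma 2.2.** *Let $Y$ be a polynomial of degree at most two in a field, with $\mathbb EY^2\le\sigma^2$ and $\mathbb E[Y^2\mid\mathcal G]\le b^2$. With probability at least $1-2e^{-\tau}$, the mean of $N$ independent copies of $Y$ is within $2e\sigma\sqrt{\tau/N}+eb\tau/N$ of $\mathbb EY$.*

## 3 Quadratic entropy computations for all distances of negative type

### 3.1 Learning from noiseless measurements

Let $A^{(1)},\dots,A^{(N)}$ be IID copies of a square-integrable random matrix $A$ with $n$ columns. Write $\|h\|_*^2:=\mathbb E\|Ah\|^2$. Given the measurements $A^{(t)}w$ of an unknown probability vector $w$, start from the uniform distribution $w^{(1)}$ and iterate
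$$\xi^{(t)}=A^{(t)T}\big(A^{(t)}w^{(t)}-A^{(t)}w\big),\qquad w^{(t+1)}_j\propto w_j^{(t)}\exp\big(-\operatorname{clip}(\eta\xi_j^{(t)})\big).\tag{3}$$
Here $\operatorname{clip}$ is the projection onto $[-\frac12,\frac12]$. Let $\bar w:=\frac1N\sum_{t=1}^Nw^{(t)}$.

**Lemma 3.1.** *Suppose $\mathbb E(A^TAh)_j^2\le K\|h\|_*^2$ for all $j$ and $h$, and take $\eta=1/(10K)$. Then for $\tau>0$,*
$$\mathbb P\big(\|\bar w-w\|_*^2>20K(\log n+\tau)/N\big)\le e^{-\tau}.$$

### 3.2 The estimator

Draw three batches of $N$ IID fields. For each field record $\sum_jp_jf_j$ and $\sum_jp_jf_j^2$. This is a linear sketch of size $6N$, which we decode in four steps.

1. **Find a center and a scale.** Let $\tilde d_{jk}$ be the mean of $(f_j-f_k)^2$ over the first batch. Expanding the square gives the vector $\tilde dp$ from the sketch. Let $R=(\tilde dp)_a$ be its smallest entry. If $R=0$, set $q=e_a$ and go to step 4. Otherwise put $\omega_j:=\frac12(1+\tilde d_{ja}/R)$, so that $w_j:=p_j\omega_j$ is a probability vector.

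2. **Learn $w$.** For a field $f$, put $z_j:=(f_j-f_a)/\sqrt R$, and let $A$ be the $2\times n$ matrix with columns $(z_j,z_j^2)^T/\omega_j$. The sketch determines
$$Aw=\Big(\sum_jp_jz_j,\ \sum_jp_jz_j^2\Big)^T.$$
Run (3) on the second batch to obtain $\bar w$, with $K$ the absolute constant in (8) below.

3. **Sparsify.** Let $\hat w$ be the empirical distribution of $N$ independent draws from $\bar w$. Set
$$q:=e_a+\sum_j\frac{\hat w_j}{\omega_j}(e_j-e_a).$$
If some drawn index has $d_{ja}>2\tilde d_{ja}$, set $q=e_a$ instead.

4. **Correct.** Output
$$\hat Q:=q^Tdq+\frac1N\sum_{f\text{ in the third batch}}\big(V_f(p)-V_f(q)\big).$$

**Theorem 3.2.** *For every $d$ of negative type, every field for $d$, and every distribution $p$, the estimator $\hat Q$ is unbiased and*
$$\operatorname{Var}(\hat Q)\le CQ^2\min\Big\{\frac1N,\frac{\log n}{N^2}\Big\}.\tag{4}$$
*For $0<\varepsilon\le1$ and $0<\delta\le\frac12$, it is $(\varepsilon,\delta)$-accurate whenever*
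$$N\ge C\min\left\{\frac{\log(1/\delta)}{\varepsilon^2},\ \frac{\sqrt{\log(1/\delta)\log(n/\delta)}}{\varepsilon}\right\}.\tag{5}$$
*Decoding takes $O(nN+N^2)$ operations and reads $O(N^2)$ entries of $d$.*

For example, $O(\varepsilon^{-1}\log n)$ features serve all $n$ rows of a Markov chain simultaneously with probability $1-1/n$.

The decoder scans all $n$ points even when $p$ is sparse. If a set of $s$ points containing the support is known, decoding on that set replaces $n$ by $s$ throughout.

### 3.3 A sharper logarithm

Replacing (3) with a linear program slows the decoder but improves the size when $\varepsilon$ is close to $1/n$.

**Proposition 3.3.** *For $0<\varepsilon\le1$, every $d$ of negative type has an $(\varepsilon,\frac18)$-accurate linear sketch of size $O(\min\{n,\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log(2+\varepsilon n)}\})$.*

## 4 Scaling

Sampling the Gaussian field directly requires factoring an $n\times n$ matrix. For Euclidean and geodesic distances, one-dimensional projections avoid this.

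### 4.1 Slicing the geodesic distance

For $u\sim\mathcal N(0,I_m)$, define
$$\rho^0(x):=\sqrt{\tfrac\pi2}\,u^Tx,\qquad\rho^+(x):=\tfrac\pi2(u^Tx)|u^Tx|,\qquad\rho^-(x):=\tfrac\pi4(u^Tx)^2.$$
The identity $\mathbb E|\rho^0(x)-\rho^0(y)|=\|x-y\|$ is classical. The other two maps give a spherical counterpart.

**Proposition 4.1.** *For unit vectors $x,y$ at angle $\theta$,*
$$\mathbb E|\rho^+(x)-\rho^+(y)|=\theta+\sin\theta,\qquad\mathbb E|\rho^-(x)-\rho^-(y)|=\sin\theta.$$

Thus $\Delta(x,y):=|\rho^+(x)-\rho^+(y)|-|\rho^-(x)-\rho^-(y)|$ is unbiased for $\theta$. Given points $x^{(j)}\in S^{m-1}$, let $\bar Q_N$ be the mean of $\sum_{j,k}p_jp_k\Delta(x^{(j)},x^{(k)})$ over $N$ independent directions.

**Theorem 4.2.** *For geodesic distance with $Q>0$, the estimator $\bar Q_N$ is unbiased, $\operatorname{Var}(\bar Q_N)\le(2\pi-1)Q^2/N$, and*
$$\mathbb P\big(|\bar Q_N/Q-1|\ge\varepsilon\big)\le2\exp\Big(-\frac{N\varepsilon^2}{2\pi(2+\varepsilon)}\Big).$$

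This alone removes the factor $Q$ from the exponent in [13, Theorem 3.12]. It uses the same projections as [13] and two sorted Gini sums [13, Proposition 3.2] per direction. For $\varepsilon=0.1$ and $\delta=10^{-3}$, it needs $10030$ directions, against about $2468/Q$.

### 4.2 Amortization

Fix $\rho\in\{\rho^0,\rho^+,\rho^-\}$. Take independent copies $\rho_1,\dots,\rho_r$ and independent two-sided standard Brownian motions $W_1,\dots,W_r$, and set
$$f_j:=r^{-1/2}\sum_{i=1}^rW_i\big(\rho_i(x^{(j)})\big).\tag{6}$$
Each summand is sampled by sorting and accumulating Gaussian increments.

For Euclidean distance, run §3.2 with (6) and $\rho^0$. For geodesic distance, run it with $\rho^+$ for $\theta+\sin\theta$ and with $\rho^-$ for $\sin\theta$, and subtract.

**Theorem 4.3.** *Let $N$ satisfy (5) with a sufficiently large constant, and let $r=\lceil\log(12Nn^2/\delta)\rceil$. For Euclidean or geodesic distance, this construction is an unbiased $(\varepsilon,\delta)$-accurate linear sketch of size at most $12N$. Building it takes $O((m+\log n)nNr)$ operations. Sketching and decoding a distribution then take $O(nN+mN^2)$ operations.*

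## 5 Hard examples

A real measurement can hold infinitely many bits, so counting alone gives no lower bound. The next lemma limits how much it can hold about each layer of a self-similar input.

**Lemma 5.1.** *Let $\sigma^{(0)},\sigma^{(1)},\dots$ be IID on a finite set, let $F$ map that set to $\mathbb R^M$, and let $0<\lambda<1$. Then $Y=\sum_{i\ge0}\lambda^iF(\sigma^{(i)})$ satisfies the mutual information bound $I(\sigma^{(0)};Y)\le M\log(1/\lambda)$.*

**Theorem 5.2.** *Let $\varepsilon\le\frac1{100}$, $\delta\le\frac18$ and $\varepsilon n\ge2$, and put $L=\log\min\{1/\delta,\varepsilon n\}$. There are $n$ points on a unit sphere such that, for Euclidean or geodesic distance, every $(\varepsilon,\delta)$-accurate linear sketch has size at least*
$$c\min\big\{L/\varepsilon^2,\ \sqrt{L\log(\varepsilon n)}/\varepsilon\big\}.$$

Let $M^*(n,\varepsilon,\delta)$ be the least size of an $(\varepsilon,\delta)$-accurate linear sketch, in the worst case over $n$-point distances of negative type.

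**Corollary 5.3.** *For $0<\varepsilon\le\frac1{100}$,*
$$M^*(n,\varepsilon,\tfrac18)=\Theta\Big(\min\big\{n,\ \varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\log(2+\varepsilon n)}\big\}\Big).$$
*If also $\varepsilon\ge n^{-0.99}$ and $n^{-100}\le\delta\le\frac18$, then $M^*(n,\varepsilon,\delta)$ has the order of the right side of (5). Both statements remain true when the worst case is restricted to Euclidean distances, or to geodesic distances, in arbitrary dimension.*

## A Proofs

### A.1 Proof of Lemma 2.2

Apply (H) conditionally on $\mathcal G$. For integers $k\ge2$,
$$\mathbb E[|Y|^k\mid\mathcal G]\le k^k\,\mathbb E[Y^2\mid\mathcal G]^{k/2}\le e^kk!\,b^{k-2}\,\mathbb E[Y^2\mid\mathcal G].$$
Hence $\mathbb E|Y|^k\le\frac{k!}2(2e^2\sigma^2)(eb)^{k-2}$, and (B) applies. ∎

### A.2 Proof of Lemma 3.1

Let $\Phi_t=\exp\mathrm{KL}(w\,\|\,w^{(t)})$, so that $\Phi_t\ge1$ and $\Phi_1\le n$. Condition on the first $t-1$ matrices. Write $h=w^{(t)}-w$ and $\zeta_j=\operatorname{clip}(\eta\xi^{(t)}_j)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
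$$\frac{\Phi_{t+1}}{\Phi_t}=\sum_jw_j^{(t)}e^{w^T\zeta-\zeta_j}\le1-h^T\zeta+\sum_jw_j^{(t)}(w^T\zeta-\zeta_j)^2.$$

Every $j$ has $\mathbb E\zeta_j^2\le\eta^2K\|h\|_*^2$, so the last sum has mean at most $4\eta^2K\|h\|_*^2$.

Next, $\mathbb Eh^T\xi^{(t)}=\|h\|_*^2$, $\|h\|_1\le2$ and $|\operatorname{clip}(x)-x|\le x^2/2$. These give $\mathbb Eh^T\zeta\ge(\eta-\eta^2K)\|h\|_*^2$. Therefore
$$\mathbb E[\Phi_{t+1}/\Phi_t]\le1-(\eta-5K\eta^2)\|h\|_*^2\le e^{-\eta\|h\|_*^2/2}.$$

It follows that $\Phi_t\exp(\frac\eta2\sum_{s<t}\|w^{(s)}-w\|_*^2)$ is a supermartingale. By convexity, $\mathbb E\exp(\frac{\eta N}2\|\bar w-w\|_*^2)\le n$. Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 3.2

The vector $q$ is independent of the third batch and satisfies $1^Tq=1$. Since $\omega_j\ge\frac12$, it also satisfies $\|q\|_1\le5$. Thus $\hat Q$ is integrable and has mean $Q$ conditionally on steps 1–3.

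If $Q=0$, then $R=\hat Q=0$ almost surely, so assume $Q>0$. For a fresh field $f$, write $Y=V_f(p)-V_f(q)$.

**Bounds valid for every outcome.** The test in step 3 ensures $\sum_j|q_j|d_{ja}\le4R$, because $2\tilde d_{ja}\le4R\omega_j$. By (1), $\sum_{j,k}|q_j||q_k|d_{jk}\le80R$. Since $\mathbb E[(f_j-f_k)^4\mid\mathcal G]\le3(11d_{jk})^2$, Minkowski's inequality gives, for each outcome of steps 1–3,
$$\mathbb E[Y^2\mid\mathcal G]\le C(Q+R)^2.\tag{7}$$

Similarly $\mathbb E[V_f(p)^2\mid\mathcal G]\le CQ^2$. Now $R\le p^T\tilde dp$, which is a mean of $N$ copies of $V_f(p)$. So (H) gives $\mathbb ER^4\le CQ^4$, and Lemma 2.2 gives $\mathbb P(R>2Q)\le2e^{-cN}$.

With (7), this yields $\operatorname{Var}(\hat Q)\le CQ^2/N$. On $\{R\le2Q\}$, Lemma 2.2 applies to $Y$ with $\sigma=b=CQ$. Hence the first term in (5) suffices for accuracy.

**A good first batch.** Let $\mathcal E$ be the event that $\frac12d\le\tilde d\le2d$ entrywise. Lemma 2.2 and a union bound give $\mathbb P(\mathcal E^c)\le n^2e^{-cN}$.

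Fix a first batch in $\mathcal E$. Then $Q/8\le R\le2Q$, the lower bound following from (1), and the test in step 3 never resets $q$.

Given $\mathcal G$, the variable $z_j$ is centered Gaussian with variance at most $11d_{ja}/R\le44\omega_j$. Since $\omega_j\ge\frac12$, we obtain $\mathbb E[\|Ae_j\|^4\mid\mathcal G]\le C$. By Minkowski's inequality, $\mathbb E[\|Av\|^4\mid\mathcal G]\le C$ whenever $\|v\|_1\le2$.

For any $h$, applying (H) to the two coordinates of $Ah$ gives
$$\mathbb E[\|Ah\|^4\mid\mathcal G]^{1/2}\le9\,\mathbb E[\|Ah\|^2\mid\mathcal G].$$
Conditional Cauchy–Schwarz now shows that, for an absolute constant $K$,
$$\mathbb E\big(\|Av\|^2\|Ah\|^2\big)\le K\|h\|_*^2\qquad\text{whenever }\|v\|_1\le2.\tag{8}$$

**The learned vector.** Taking $v=e_j$ in (8) verifies the hypothesis of Lemma 3.1.

The seminorm $\|\cdot\|_*$ is Hilbertian and $\|e_j\|_*\le C$, so $\mathbb E\|\hat w-\bar w\|_*^2\le C/N$. Changing one draw changes $\|\hat w-\bar w\|_*$ by at most $C/N$. The bounded differences inequality [3, Theorem 6.2] therefore gives $\|\hat w-\bar w\|_*\le C(1+\sqrt\tau)/\sqrt N$ with probability at least $1-e^{-\tau}$.

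Combining this with Lemma 3.1, the vector $h:=w-\hat w$ satisfies
$$\mathbb P\big(\|h\|_*^2>C(\log n+\tau)/N\big)\le2e^{-\tau}.\tag{9}$$

**The correction.** Since $z_a=0$, we have $(\sum_jq_jz_j,\sum_jq_jz_j^2)^T=A\hat w$. Formula (2) gives
$$Y=2R\big[(Ah)_2-(Ah)_1\,(A(w+\hat w))_1\big].$$
Taking $v=w+\hat w$ in (8) yields $\mathbb E_fY^2\le CQ^2\|h\|_*^2$. By (7) and Lemma 2.2, with conditional probability at least $1-2e^{-\tau}$,
$$|\hat Q-Q|\le CQ\big(\|h\|_*\sqrt{\tau/N}+\tau/N\big).\tag{10}$$

Suppose the second term in (5) is the smaller one. Then $N\ge C\log(n/\delta)$, so $\mathbb P(\mathcal E^c)\le\delta/5$. Take $\tau=\log(5/\delta)$ in (9) and (10). With probability at least $1-\delta$,
$$|\hat Q-Q|\le CQ\sqrt{\tau(\log n+\tau)}/N\le\varepsilon Q.$$

For the second bound in (4) we may assume $N\ge C\log n$, since otherwise the first bound implies it. Integrating (9) gives $\mathbb E[Y^2\mathbf 1_{\mathcal E}]\le CQ^2\log n/N$. By (7) and Cauchy–Schwarz,
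$$\mathbb E[Y^2\mathbf 1_{\mathcal E^c}]\le CQ^2\,\mathbb P(\mathcal E^c)^{1/2}\le CQ^2/N.$$
The bound follows from $\operatorname{Var}(\hat Q)\le\mathbb EY^2/N$.

**Cost.** Step 1 needs only $\tilde dp$ and one column of $\tilde d$, each costing $O(nN)$. Each update (3) costs $O(n)$, and $q$ has at most $N+1$ nonzero entries. ∎

### A.4 Proof of Proposition 3.3

Sizes $n$ and $O(\varepsilon^{-2})$ come from $S=I$ and Theorem 3.2. We may therefore assume that $\log(2+\varepsilon n)\le\varepsilon^{-2}$ and that
$$N:=\big\lceil C_0\varepsilon^{-1}\sqrt{\log(2+\varepsilon n)}\big\rceil\le n,$$
where $C_0$ is a large constant. Then $N\ge cC_0(\log(2+\varepsilon n)+1/\varepsilon)\ge cC_0\log n$, so $\mathbb P(\mathcal E)\ge0.99$.

Use the Gaussian field. In step 2, let $\bar w$ be the lexicographically first probability vector with $A^{(t)}\bar w=A^{(t)}w$ for all $t$. Fix a first batch in $\mathcal E$.

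Put $k=\lfloor c_1N/\log(2en/N)\rfloor$, with $c_1$ small and chosen before $C_0$. Then $k\ge1$ and
$$k\log(2en/k)\le c_1\big(2+\log(1/c_1)\big)N.$$
We need two properties of the second batch.

First, $\mathbb E\|Ag\|^4\le81\|g\|_*^4$ for each $g$, by (H). The Paley–Zygmund inequality and a binomial tail bound give
$$\frac1N\sum_t\|A^{(t)}g\|\ge c\|g\|_*\tag{11}$$
with probability at least $1-e^{-cN}$. There are at most $(2en/k)^{2k}$ differences of two empirical distributions of $k$ points. So (11) holds for all of them with probability at least $0.99$.

Second, let $X_j=\min\{\|Ae_j\|^2,\sqrt k\|Ae_j\|\}$. By (H), for integers $i\ge2$,
$$\mathbb EX_j^i\le k^{(i-2)/2}\,\mathbb E\|Ae_j\|^{i+2}\le C^ii!\,k^{(i-2)/2}.$$
Also $\sqrt k\log(2en)\le2k\log(2en/k)\le N$. Thus (B) with $\tau=\log(200n)$ gives $\max_j\frac1N\sum_tX_j^{(t)}\le C$ with probability at least $0.99$.

Fix a second batch with both properties. Let $g$ be the difference of the empirical distributions of $k$ independent draws from $\bar w$ and $k$ from $w$. Then $\mathbb Eg=\bar w-w$, and so $A^{(t)}g=A^{(t)}(g-\mathbb Eg)$.

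Split the columns of $A^{(t)}$ according to whether their norm exceeds $\sqrt k$. Bound the contribution of the short columns by its standard deviation and that of the long columns by the triangle inequality. This gives
$$\mathbb E_g\|A^{(t)}g\|\le k^{-1/2}\Big(1+2\sum_j(w_j+\bar w_j)X_j^{(t)}\Big).$$
Average over $t$ and use (11) and Jensen's inequality to obtain $\|\bar w-w\|_*\le C/\sqrt k$.

The sparsification bound and (10), with $\tau=\log100$, now give error at most $CQ\sqrt{\log(2en/N)}/N$ with total probability at least $7/8$. Since $N\ge1/\varepsilon$, this error is at most $\varepsilon Q$ for large $C_0$. ∎

### A.5 Proof of Proposition 4.1

In polar coordinates, $(u^Tx,u^Ty)$ has the law of
$$\sqrt\Gamma\,\big(\cos(\phi-\theta/2),\ \cos(\phi+\theta/2)\big),$$
where $\Gamma\sim\chi_2^2$ and $\phi$ is independent and uniform on $[-\pi,\pi]$.

Put $g(\phi)=\cos\phi\,|\cos\phi|$. The function $g(\phi-\theta/2)-g(\phi+\theta/2)$ is odd and is nonnegative on $[0,\pi]$. Because $g(\phi+\pi)=-g(\phi)$, its integral over $[0,\pi]$ equals
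$$2\int_{-\theta/2}^{\theta/2}\cos^2\phi\,d\phi=\theta+\sin\theta.$$
Since $\mathbb E\Gamma=2$, the first identity follows.

For the second, $|\rho^-(x)-\rho^-(y)|=\frac\pi4\Gamma|\sin2\phi|\sin\theta$, and $\mathbb E|\sin2\phi|=2/\pi$. ∎

### A.6 Proof of Theorem 4.2

The function $g$ is 1-Lipschitz and $\rho^-=|\rho^+|/2$, so $0\le\Delta\le\frac\pi2\Gamma\theta$. For $\theta>0$ we can thus write $\Delta/\theta=\frac\pi2\Gamma\gamma(\phi)$ with $0\le\gamma\le1$. Proposition 4.1 gives $\mathbb E\gamma=1/\pi$.

Since $\mathbb E\Gamma^k=2^kk!$, we get $\mathbb E(\Delta/\theta)^k\le\pi^{k-1}k!$.

One direction's estimate divided by $Q$ is a convex combination of such ratios, with weights $p_jp_kd_{jk}/Q$. It has mean one and, by Jensen's inequality, the same moment bounds. The second moment gives the variance bound. Applying (B) with $v=2\pi$ and $b=\pi$ gives the tail. ∎

### A.7 Proof of Theorem 4.3

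Fix $\rho$, and in this proof let $d_{jk}=\mathbb E|\rho(x^{(j)})-\rho(x^{(k)})|$. Given the directions, (6) is centered Gaussian with increment variances
$$D_{jk}=\frac1r\sum_i\big|\rho_i(x^{(j)})-\rho_i(x^{(k)})\big|.$$
So $D$ and all its averages, including $d=\mathbb ED$, have negative type. Unbiasedness follows as in A.3. For accuracy, we couple (6) to a field for $d$.

For $d_{jk}>0$, the ratio $X=|\rho(x^{(j)})-\rho(x^{(k)})|/d_{jk}$ satisfies $\mathbb Ee^{X/(2\pi)}\le2$. For $\rho^\pm$ this follows from $X\le\frac\pi2\Gamma$. For $\rho^0$ it follows from $X/(2\pi)\le(1+Z^2)/10$ with $Z$ standard Gaussian. Consequently,
$$\mathbb E\exp\Big(\frac{rD_{jk}}{2\pi d_{jk}}\Big)\le2^r,\qquad\mathbb P(D_{jk}>11d_{jk})\le e^{-r}.\tag{12}$$
If $d_{jk}=0$, then $D_{jk}=0$ almost surely.

Toss an independent coin with heads probability $e^{-r}$. Let $B$ be the event that it lands heads or that some $D_{jk}>11d_{jk}$. Then $e^{-r}\le\mathbb P(B)\le n^2e^{-r}$. Jensen's inequality and (12) give
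$$\mathbb E[D_{jk}\mid B]\le\frac{2\pi d_{jk}}r\log\frac{2^r}{\mathbb P(B)}\le2\pi(1+\log2)\,d_{jk}\le11d_{jk}.$$

Define $f'=f$ off $B$. On $B$, let $f'$ be an independent Gaussian field for $\mathbb E[D\mid B]$. Then $f'$ is a field for $d$, with $\mathcal G$ generated by the directions and the coin.

The runs with $f$ and with $f'$ coincide except with probability $3Nn^2e^{-r}\le\delta/4$. Theorem 3.2, applied with parameters $(\varepsilon/3,\delta/4)$, shows that the actual run is $(\varepsilon/3,\delta/2)$-accurate.

This settles the Euclidean case. In the geodesic case, the two quadratic entropies being subtracted sum to at most $3Q$, since $\sin\theta\le\theta$. A union bound gives $(\varepsilon,\delta)$-accuracy.

Each of the $O(Nr)$ summands in the construction costs $O((m+\log n)n)$, and each distance read by the decoder costs $O(m)$. ∎

### A.8 Proof of Lemma 5.1

Let $Z\sim\mathcal N(0,I_M)$ be independent of the $\sigma^{(i)}$, and let $H_i$ be the differential entropy of $Y+\lambda^iZ$. Since $Y$ is bounded, the $H_i$ are finite and uniformly bounded above. Hence $\liminf_i(H_i-H_{i-1})\le0$.

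We have $Y=F(\sigma^{(0)})+\lambda Y'$, where $Y'$ is distributed as $Y$ and is independent of $\sigma^{(0)}$. The conditional entropy of $Y+\lambda^iZ$ given $\sigma^{(0)}$ is therefore $H_{i-1}+M\log\lambda$. Thus
$$I(\sigma^{(0)};Y+\lambda^iZ)=H_i-H_{i-1}+M\log(1/\lambda).$$
Mutual information is lower semicontinuous under weak convergence of the joint law. Taking the lower limit in $i$ proves the lemma. ∎

### A.9 Proof of Theorem 5.2

**The points.** Define the positive integers
$$b=\lfloor\log_2(\varepsilon n)\rfloor,\qquad\ell=\min\Big\{b,\Big\lfloor\log_2\frac1{4\delta}\Big\rfloor\Big\},$$
$$\beta=\big\lfloor\min\{b/\ell,(100\varepsilon)^{-2}\}\big\rfloor,\qquad s=\Big\lfloor\frac1{100\varepsilon\sqrt\beta}\Big\rfloor.$$
Let $m=s\beta\ell$. Then
$$m\ge\frac{\ell\sqrt\beta}{200\varepsilon}\ge c\min\big\{L/\varepsilon^2,\ \sqrt{L\log(\varepsilon n)}/\varepsilon\big\},$$
so it suffices to show that the sketch size satisfies $M\ge m/100$.

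Divide the coordinates of $\mathbb R^m$ into $s$ groups, each consisting of $\beta$ blocks of length $\ell$. Take all normalized $\pm1$ vectors supported on a single group, and all those supported on a single block. Their number is at most
$$s2^{\beta\ell}+s\beta2^\ell\le2s2^b\le n.$$
Add arbitrary unit vectors to reach $n$ points, using one more coordinate if necessary.

For $\sigma\in\{\pm1\}^m$, let $p_\sigma$ be uniform on the $s$ normalized restrictions of $\sigma$ to the groups. Draw $\sigma^{(0)},\sigma^{(1)},\dots$ independently and uniformly. With $\lambda=1/50$, put
$$\nu=(1-\lambda)\sum_{i\ge0}\lambda^ip_{\sigma^{(i)}}.$$
We will recover most of $\sigma^{(0)}$ from $S\nu$.

**Probing a block.** For a point $y$ supported on a block, let $e_y$ be the point mass at $y$ and define
$$T(y):=Q\big(\tfrac12\nu+\tfrac12e_{-y}\big)-Q\big(\tfrac12\nu+\tfrac12e_y\big)=\frac12\sum_j\nu_j\,\varphi(y^Tx^{(j)}).$$
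Here $\varphi(t)=2\arcsin t$ for geodesic distance and $\varphi(t)=\sqrt{2+2t}-\sqrt{2-2t}$ for Euclidean distance. In both cases $|\varphi(t)|\le\pi|t|$ and $\varphi'\ge\sqrt2$.

Let $\alpha(y)$ be the fraction of the block on which the signs of $y$ and $\sigma^{(0)}$ differ. In each layer of $\nu$, only the group containing this block contributes to $T(y)$. Therefore
$$\Big|T(y)-\frac{1-\lambda}{2s}\,\varphi\Big(\frac{1-2\alpha(y)}{\sqrt\beta}\Big)\Big|\le\frac{\lambda\pi}{2s\sqrt\beta}=\frac\pi{100s\sqrt\beta}.$$

By linearity, $S\nu$ determines the sketches of all $2^\ell$ distributions $\frac12\nu+\frac12e_y$ for this block. The decoder succeeds on all of them with probability at least $1-2^\ell\delta\ge\frac34$.

Geodesic quadratic entropy is at most $\pi/2$ [13, Theorem 3.7], and chords are shorter than arcs. So on this event every $T(y)$ is estimated to within $\pi\varepsilon\le\pi/(100s\sqrt\beta)$.

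Choose $\hat y$ to maximize the estimate of $T$. On the same event, comparison with the point having $\alpha=0$ gives
$$\frac{(1-\lambda)\sqrt2\,\alpha(\hat y)}{s\sqrt\beta}\le\frac{4\pi}{100s\sqrt\beta},$$
so $\alpha(\hat y)<0.1$.

**Counting information.** Doing this in every block estimates $\sigma^{(0)}$ with an expected fraction of wrong signs at most $0.1+0.25=0.35$. By averaging, we can fix $S$ and the decoder's randomness so that this still holds.

Let $\mathsf h$ denote binary entropy in nats. Coordinatewise Fano inequalities and the concavity of $\mathsf h$ give
$$I(\sigma^{(0)};S\nu)\ge m\big(\log2-\mathsf h(0.35)\big)\ge0.045\,m.$$
Lemma 5.1, with $F(\sigma)=(1-\lambda)Sp_\sigma$, bounds the left side by $M\log50$. Hence $M\ge m/100$. ∎

### A.10 Proof of Corollary 5.3

The upper bounds are Proposition 3.3 and Theorem 3.2. For the lower bounds we may assume that $n$ exceeds any fixed constant, since $M^*\ge1$.

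The first lower bound is Theorem 5.2 when $\varepsilon n\ge2$. For smaller $\varepsilon$, apply that theorem at accuracy $2/n$ to get $M^*\ge cn$.

Under the hypotheses of the second statement, $\log(\varepsilon n)$ and $\log(n/\delta)$ both have order $\log n$, and $L$ has order $\log(1/\delta)$. Theorem 5.2 then matches (5). ∎
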